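\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
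\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\nrm}[1]{\left\| #1\right\|}

\title{Curvature Along the Gradient Is Not Enough:\\ Lower Bounds for First-ish Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smee, Roosta and Wright prove that gradient descent with a Hessian-aware scaling finds an $\eps$-stationary point in $\bigO(\eps^{-2})$ iterations under two directional conditions. The Hessian $\HH$ must be $L_2$-Lipschitz along negative gradient rays, and the gradient $\bg$ must satisfy $\nrm{\HH\bg}\le L_1\nrm{\bg}$ wherever $\ip{\bg,\HH\bg}>0$. The second condition stands in for a Lipschitz gradient, which alone would give that rate. We show that the second condition alone gives no dimension-free guarantee, even to randomized algorithms that see derivatives of every order. Under both conditions, with initial gap $\Delta$ and $\eps$ at most a small constant times $\sqrt{L_1\Delta}$, every algorithm needs
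$\exp(\Omega(\sqrt{\log\Lambda/\log\log\Lambda}))$ queries in sufficiently high dimension as $\Lambda=L_2\Delta^{1/2}L_1^{-3/2}\to\infty$. The dependence on $L_2$ therefore cannot be removed, or even made polylogarithmic. The cause is the sign restriction. If $\nrm{\HH\bg}\le L_1\nrm{\bg}$ holds at every point, we prove that the same method attains $\bigO(\eps^{-2})$ on twice continuously differentiable, lower bounded functions, with no assumption involving $L_2$.
\end{abstract}

\section{Introduction}

We study the cost of finding approximately stationary points of
\begin{align*}
\min_{\xx\in\real^d} f(\xx),
\end{align*}
where $f$ is a possibly nonconvex $C^2$ function with $f(\zero)-\inf f\le\Delta$. We write $\bg=\nabla f$ and $\HH=\nabla^2f$, and we seek a point with $\nrm{\bg}\le\eps$. If $\nrm{\HH}\le L_1$ everywhere, gradient descent (GD) finds one in $\bigO(L_1\Delta\eps^{-2})$ steps, whatever the dimension and however quickly the Hessian varies.

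Since GD moves only along $\bg$, it is tempting to think that only the action of $\HH$ on $\bg$ should matter. The ``first-ish order'' method of Smee, Roosta and Wright \cite{srw} builds on this idea. It computes $\HH\bg$ at each iterate and uses it to scale the gradient. Its global analysis replaces the bound on $\nrm{\HH}$ by
\begin{align}\label{eq:one-sided}
\ip{\bg,\HH\bg}>0\quad\Longrightarrow\quad\nrm{\HH\bg}\le L_1\nrm{\bg}.
\end{align}
Exempting the other points looks harmless, because negative curvature along the gradient helps descent.

The resulting $\bigO(\eps^{-2})$ guarantee \cite[Proposition 3.6]{srw} needs one more hypothesis, which the classical theorem does not: the Hessian must be $L_2$-Lipschitz along negative gradient rays. The iteration bound is polynomial in $L_2$, and it grows at least like $\sqrt{L_2}$ for every choice of the method's parameters \cite[Proposition B.1]{srw}. This raises the question of the present paper: \emph{Can a better analysis, a better scaling, or a different algorithm remove $L_2$ from the bound?} In dimension-free bounds the answer is no.

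\paragraph{Contributions.}
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=1.6em]
\item In Section~\ref{sec:lower}, we show that \eqref{eq:one-sided} alone admits no dimension-free complexity bound when $\eps\le c\sqrt{L_1\Delta}$, for an absolute constant $c>0$. Deterministic algorithms need $\Omega(d)$ queries, and randomized ones need more than any fixed power of $\log d$. This holds for unrestricted query points and an oracle that returns all derivatives.
\item In the same section, we add the assumption of a globally $L_2$-Lipschitz Hessian. For the same accuracies and in sufficiently high dimension, every algorithm still needs more queries than any fixed power of $\log L_2$ as $L_2\to\infty$.
\item In Section~\ref{sec:upper}, we show that if the conclusion of \eqref{eq:one-sided} holds at every point, then the assumption involving $L_2$ can be deleted from the guarantee of \cite{srw}. With suitable parameters the resulting bound is $\bigO(L_1\Delta\eps^{-2})$, which is optimal among dimension-free bounds.
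\end{enumerate}

\section{Directional Smoothness and Hard Instances}\label{sec:approach}

The two hypotheses of \cite{srw} are the following.

\begin{assumption}[{\cite[Assumption 3.1]{srw}}]\label{ass:L2}
$\nrm{\HH(\xx-t\bg(\xx))-\HH(\xx)}\le tL_2\nrm{\bg(\xx)}$ for all $\xx\in\real^d$ and $t\ge0$.
\end{assumption}

\begin{assumption}[{\cite[Assumption 3.4]{srw}}]\label{ass:L1}
The implication \eqref{eq:one-sided} holds at every $\xx\in\real^d$.
\end{assumption}

\subsection{Our Approach}

For a smooth function $F$, let
\begin{align*}
Q[F]=\ip{\nabla F,\nabla^2F\,\nabla F}.
\end{align*}
This is the infinity Laplacian of $F$. Along the gradient flow, $\frac{d}{dt}\nrm{\nabla F}^2=-2Q[F]$. Thus $Q[F]\le0$ says that the flow never slows down, and wherever this holds, Assumption~\ref{ass:L1} is vacuous. We want a function of this kind that reveals its coordinates one at a time. The next two paragraphs describe the construction informally.

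\paragraph{Turning Without Slowing Down.}
The building block is a planar function $\Psi(z_1,z_2)$ that depends only on $z_1$ near the origin and only on $z_2$ far away. In between, its gradient turns through a right angle, at rate about $\delta$ per unit of $\log\nrm{\zz}$. Turning slows some flow lines by an amount of order $\delta$ per scale. We cancel this with a small correction that is concave in the angular direction. What remains is of order $\delta^2$ per scale. Its sum over the $\bigO(1/\delta)$ scales is small, and a concave change of the function values removes it.

\paragraph{Doubling the Chain.}
If $F$ hides $m$ coordinates, then a rescaling of $\Psi(F(\xx),F(\xx'))$ hides $2m$, since the second copy is invisible until the first is solved. The two copies can have different gradient norms, and we design $\Psi$ to tolerate this. Each doubling then changes $\log\nrm{\nabla F}$ by only $\bigO(\delta\log(1/\delta))$. With $\delta\asymp1/(n\log n)$ we can afford $n$ doublings. They hide $2^n$ coordinates within $\bigO(n^2\log n)$ scales.

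\paragraph{Basic Properties.}
The outcome is the following proposition, proved in Appendix~\ref{apx:chain}.

\begin{proposition}[A Chain That Never Slows Down]\label{prop:chain}
For every integer $n\ge2$ and $N=2^n$, there are $M=\exp(\bigO(n^2\log n))$ and $F\in C^\infty(\real^N)$ with $F(\zero)=0$ such that:
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item $Q[F]\le0$ and $2^{-1/4}\le\nrm{\nabla F}\le2^{1/4}$ everywhere.
\item On each of the sets $\{F>1\}$ and $\{F<-1\}$, $F$ equals an affine function of the last coordinate.
\item If $1\le i\le N$ and $|x_l|<1/M$ for all $l\ge i$, then $|F(\xx)|\le1$ and $F(\xx)=F(x_1,\dots,x_i,0,\dots,0)$.
\item The second and third derivatives of $F$ have operator norm at most $M$.
\item If $|F(\xx)|\le2$, then $|\ip{\nabla F,\xx}|\le2M$, $\nrm{\nabla^2F\,\xx}\le M^2$ and $|\ip{\xx,\nabla^2F\,\xx}|\le M^3$.
\end{enumerate}
\end{proposition}

\subsection{Related Works}

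\paragraph{Lower Bounds for Stationarity.}
Carmon, Duchi, Hinder and Sidford \cite{cdhs} prove that $\Omega(L_1\Delta\eps^{-2})$ queries are needed on smooth functions with $L_1$-Lipschitz gradient in sufficiently high dimension, even for randomized algorithms that see all derivatives. When the Hessian is also Lipschitz, the first-order exponent is now known to be $7/4$ \cite{zhou,zhang}, and step size choices alone attain it \cite{he,liu}. On instances with $L_1$-Lipschitz gradient, however, GD needs only $\bigO(1)$ steps when $\eps\asymp\sqrt{L_1\Delta}$. Our bound is unbounded in that regime. Lower bounds without a Lipschitz gradient appear in \cite{zss} and, for nonsmooth problems, in \cite{ks,jordan}. Those function classes do not impose \eqref{eq:one-sided}.

Property (F3) is a form of the robust zero-chain property of \cite{cdhs}. The passage from such a chain to an oracle bound by a rotation is standard \cite{ny,ws,cdhs}. Our contribution is a chain that is compatible with $Q[F]\le0$.

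\paragraph{Directional Smoothness.}
Mishkin et al.\ \cite{mishkin} analyze GD through smoothness measured along the chord between successive iterates. On convex quadratics, their two main measures reduce to $\ip{\bg,\HH\bg}/\nrm{\bg}^2$ and $2\nrm{\HH\bg}/\nrm{\bg}$. Our results separate these two pointwise quantities for general nonconvex functions. A global upper bound on the second yields a descent lemma. A global upper bound on the first yields no dimension-free guarantee.

\paragraph{The Infinity Laplacian.}
The operator $Q$ goes back to Aronsson \cite{aronsson}. Slow rotation across scales is a classical device. It appears in John's work on rotation and strain \cite{john}. It is also the basic obstacle to deducing differentiability from linear blow-ups in the theory of infinity harmonic functions \cite{ce}, where the standard example is usually attributed to Preiss. We borrow the slow rotation from this literature, and add the correction and the recursion described above.

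\section{Complexity Analyses}\label{sec:analysis}

This section states the two main results. Their proofs are in Appendix~\ref{apx:main}.

\subsection{Lower Bounds}\label{sec:lower}

An algorithm queries points of $\real^d$ in sequence and receives the value and the derivatives of all orders of $f$ at each one. Each query is a measurable function of the earlier answers and, for a randomized algorithm, of a random seed. The algorithm knows all problem parameters. Its output counts as a query.

Let $\sF_d(\Delta,L_1,L_2)$ be the set of $f\in C^\infty(\real^d)$ that have $f(\zero)-\inf f\le\Delta$, have a globally $L_2$-Lipschitz Hessian, and satisfy at every point
\begin{align}\label{eq:dichotomy}
\ip{\bg,\HH\bg}\le0\qquad\text{or}\qquad\nrm{\HH}\le L_1 .
\end{align}
All such functions satisfy Assumptions~\ref{ass:L2} and~\ref{ass:L1}. We measure $L_2$ by the scale-invariant ratio
\begin{align*}
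\Lambda=L_2\,\Delta^{1/2}L_1^{-3/2}.
\end{align*}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\Delta,L_1,L_2>0$ and $0<\eps\le c\sqrt{L_1\Delta}$. Let $n\ge2$ be an integer with $\log\Lambda\ge Cn^2\log n$, and put $N=2^n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d\ge N$, there is a single $f\in\sF_d(\Delta,L_1,L_2)$ on which every sequence $\xx_0=\zero$, $\xx_{k+1}=\xx_k-t_k\bg(\xx_k)$, with arbitrary $t_k\in\real$, has $\nrm{\bg(\xx_k)}>\eps$ for all $k<N$.
\item If $d\ge2N$, then for every deterministic algorithm there is $f\in\sF_d(\Delta,L_1,L_2)$ on which its first $N$ queries all have $\nrm{\bg}>\eps$.
\item If $\log d\ge Cn^2\log n$, then for every randomized algorithm there is $f\in\sF_d(\Delta,L_1,L_2)$ on which, with probability at least $9/10$, its first $N$ queries all have $\nrm{\bg}>\eps$.
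\end{enumerate}
\end{theorem}

Taking the largest permitted $n$ gives the following.

\begin{corollary}\label{cor:lower}
Let $0<\eps\le c\sqrt{L_1\Delta}$, and require randomized algorithms to succeed with probability at least $1/2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under Assumption~\ref{ass:L1} alone, deterministic algorithms need more than $d/4$ queries in the worst case for $d\ge8$. Randomized algorithms need $\exp(\Omega(\sqrt{\log d/\log\log d}))$ queries as $d\to\infty$.
\item Under Assumptions~\ref{ass:L2} and~\ref{ass:L1}, every query bound that is valid in all dimensions is at least
\begin{align*}
\exp\Big(\Omega\Big(\sqrt{\log\Lambda/\log\log\Lambda}\Big)\Big)\qquad\text{as }\Lambda\to\infty .
\end{align*}
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower}(i) counts iterations and allows $t_k$ to be chosen with full knowledge of $f$. It covers every scaling, every alternation of scalings and every line search, monotone or not. Also, \eqref{eq:dichotomy} implies $\ip{\bg,\HH\bg}\le L_1\nrm{\bg}^2$ everywhere, so all the lower bounds apply to the class defined by bounded curvature along the gradient.
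\end{remark}

\subsection{Global Convergence Without Hessian Smoothness}\label{sec:upper}

We now delete the sign restriction from Assumption~\ref{ass:L1}.

\begin{assumption}[Two-sided Bound]\label{ass:two}
There is $L_1>0$ such that $\nrm{\HH(\xx)\bg(\xx)}\le L_1\nrm{\bg(\xx)}$ for all $\xx\in\real^d$.
\end{assumption}

This does not bound the Hessian in terms of $L_1$. For example, $x_1+a^{-3/2}\sin(ax_2)$ satisfies it with $L_1=1$ for every $a>0$, while the norm of its Hessian reaches $\sqrt a$. Nevertheless, comparing a gradient step with the gradient flow gives a descent lemma.

\begin{lemma}[Descent]\label{lem:descent}
If $f\in C^2(\real^d)$ satisfies Assumption~\ref{ass:two}, then for all $\xx$ and $0\le t\le1/(4L_1)$,
\begin{align*}
f(\xx-t\bg(\xx))\le f(\xx)-t(1-2L_1t)\nrm{\bg(\xx)}^2 .
\end{align*}
\end{lemma}

The method of \cite[Algorithms 1 and 2]{srw} sets $\xx_{k+1}=\xx_k-\alpha_ks_k\bg(\xx_k)$. Given a tolerance $\sigma>0$, if $\ip{\bg,\HH\bg}>\sigma\nrm{\bg}^2$ then the scaling $s_k$ is one of
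\begin{align*}
s^{\rm MR}=\frac{\ip{\bg,\HH\bg}}{\nrm{\HH\bg}^2}\;\le\; s^{\rm GM}=\frac{\nrm{\bg}}{\nrm{\HH\bg}}\;\le\; s^{\rm CG}=\frac{\nrm{\bg}^2}{\ip{\bg,\HH\bg}} .
\end{align*}
Otherwise $s_k$ is at least a preset constant, $s^{\rm LPC}_{\min}>0$ or $s^{\rm NC}_{\min}>0$, according as the curvature is nonnegative or negative. The step size starts at $\alpha=1$ and is multiplied by $\theta\in(0,1)$ until the Armijo condition $f(\xx-\alpha s\bg)\le f(\xx)-\rho\alpha s\nrm{\bg}^2$ holds, where $\rho\in(0,1/2)$. Under negative curvature, an accepted unit step is enlarged by factors $1/\theta$ for as long as the condition continues to hold.

\begin{theorem}[Global Convergence]\label{thm:upper}
Let $f\in C^2(\real^d)$ satisfy Assumption~\ref{ass:two} and $f(\xx_0)-\inf f\le\Delta$. The method above reaches a point with $\nrm{\bg}\le\eps$ within
\begin{align*}
\frac{\Delta}{\rho\,t_{\min}\,\eps^2}\quad\text{iterations, where}\quad
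t_{\min}=\min\Big\{\frac{\sigma}{L_1^2},\,s^{\rm LPC}_{\min},\,s^{\rm NC}_{\min},\,\frac{\theta}{4L_1}\Big\}.
\end{align*}
GD with constant step $1/(4L_1)$ does so within $8L_1\Delta\eps^{-2}$ iterations.
\end{theorem}

\begin{remark}
For fixed $\rho$ and $\theta$, the choice $\sigma=L_1$ and $s^{\rm LPC}_{\min}=s^{\rm NC}_{\min}=1/(2L_1)$ gives $\bigO(L_1\Delta\eps^{-2})$. Smooth functions with $L_1$-Lipschitz gradient satisfy Assumption~\ref{ass:two}, so by the lower bound of \cite{cdhs} this order is optimal among dimension-free bounds.
\end{remark}

\section{Conclusions}

Under the hypotheses of \cite{srw}, every dimension-free complexity bound must grow faster than any power of $\log L_2$. If the bound on $\HH\bg$ is also imposed where the curvature along the gradient is nonpositive, then $L_2$ is not needed at all. The points that look most favourable to a curvature test are therefore the ones at which a smoothness assumption cannot be waived.

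\noindent\textbf{Limitations and Future Directions.}
Our lower bound is subpolynomial in $\Lambda$, while the upper bound of \cite{srw} is polynomial, so the exact dependence remains open. The lower bound does not grow as $\eps\to0$, and we do not know whether it can be multiplied by $L_1\Delta\eps^{-2}$. Against randomized algorithms, our instances have dimension superpolynomial in the number of queries. We therefore do not rule out a randomized bound that is polynomial in $d$ and free of $L_2$.

\begin{thebibliography}{99}\small
\bibitem{aronsson} G.~Aronsson. Extension of functions satisfying Lipschitz conditions. \emph{Arkiv f\"or Matematik}, 6, 1967.
\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{ce} M.~G. Crandall and L.~C. Evans. A remark on infinity harmonic functions. \emph{Electronic Journal of Differential Equations}, Conf.~06, 123--129, 2001.
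\bibitem{he} C.~He and X.~Jiang. Gradient descent achieves $\bigO(\eps^{-7/4})$ convergence. arXiv:2611.31917, 2026.
\bibitem{john} F.~John. Rotation and strain. \emph{Communications on Pure and Applied Mathematics}, 14, 1961.
\bibitem{jordan} M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. \emph{COLT}, 2023.
\bibitem{ks} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{liu} Y.~Liu, Z.~Zeng and J.~Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.
\bibitem{mishkin} A.~Mishkin, A.~Khaled, Y.~Wang, A.~Defazio and R.~M. Gower. Directional smoothness and gradient methods: convergence and adaptivity. \emph{NeurIPS}, 2024.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
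\bibitem{srw} O.~Smee, F.~Roosta and S.~J. Wright. First-ish order methods: Hessian-aware scalings of gradient descent. arXiv:2502.03701, 2025.
\bibitem{ws} B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\bibitem{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\bibitem{zss} H.~Zhou, M.~Sugiyama and T.~Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
\end{thebibliography}

\appendix

\section{Additional Material for Section~\ref{sec:approach}}\label{apx:chain}

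Constants in $\bigO(\cdot)$ are absolute. We write $\nabla^2F[\vv]=\ip{\vv,\nabla^2F\,\vv}$. We fix a smooth function $k:\real\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\subsection{The Planar Switch}

Call a diagonal $2\times2$ matrix $\bA$ \emph{admissible at} $\zz=(z_1,z_2)$ if $A_{11},A_{22}\in[1,2]$, and if in addition $A_{11}=A_{22}$ whenever $z_1,z_2>1$ or $z_1,z_2<-1$.

\begin{lemma}[Planar Switch]\label{lem:switch}
Let $\delta>0$ be smaller than a suitable absolute constant, and put $\eta=\delta\log(1/\delta)$. There are $S\in[4,e^{5/\delta}]$ and $\Psi\in C^\infty(\real^2)$ such that:
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $\Psi(\zero)=0$, $\log\nrm{\nabla\Psi}=\bigO(\eta)$, $\nrm{\nabla\Psi}\le2$, and the second and third derivatives of $\Psi$ are $\bigO(1)$.
\item On $[-1,1]^2$, $\Psi$ depends only on $z_1$.
\item For $\nrm{\zz}>S/2$, $\Psi(\zz)=\psi(z_2)$. Here $\psi(0)=0$, $\frac12\le\psi'\le2$, and $\psi$ is affine on $[S/2,\infty)$ and on $(-\infty,-S/2]$.
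\item For $i=1,2$, we have $\partial_i\Psi\ge0$ wherever $|z_i|\le1$.
\item $\nabla^2\Psi[\bA\nabla\Psi]\le0$ at every $\zz$, for every $\bA$ admissible at $\zz$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a constant $B\ge30$, which is fixed in Step 4 from an estimate that does not depend on it. The threshold for $\delta$ is chosen afterwards.

\emph{Step 1: the angular correction.} Define
\begin{align*}
h(\vartheta)=\frac{B\delta}{\sqrt{\sin^2\vartheta+B^4\delta^2}},\qquad
w(\vartheta)=\frac12\int_{\vartheta-\pi}^{\vartheta}\sin(\vartheta-t)\,h(t)\,dt .
\end{align*}
Both functions are smooth, even and $\pi$-periodic. Differentiating twice gives $w''+w=h$. Moreover $|w|,|w'|\le\frac12\int_0^\pi h=\bigO(\eta)$. Since $h\le1/B$, we have $|w''|\le2/B$ for small $\delta$. Since $w'$ vanishes on $\pi\mathbb Z$, it follows that
\begin{align}\label{eq:wprime}
|w'(\vartheta)|\le\frac{\pi}{B}\,|\sin\vartheta| .
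\end{align}
Also $w'''=h'-w'=\bigO(1/\delta)$.

\emph{Step 2: the spiral.} Put $R=1/\delta$ and $R'=Re^{4/\delta}$. Write $\zz=r(\cos\omega,\sin\omega)$ and $\tau=\log r$, and let $\ee_r=(\cos\omega,\sin\omega)$ and $\ee_\omega=(-\sin\omega,\cos\omega)$. Choose smooth functions $\gamma(\tau)$ and $\zeta(\tau)$ as follows.
\begin{itemize}
\item $\gamma$ is nondecreasing, equals $\delta$ for $r\le4R$, and equals $\pi/2-\delta$ for $r\ge R'/2$. It satisfies $\gamma^{(j)}=\bigO(\delta^j)$ for $j=1,2,3$. This is possible because the transition has length at least $3/\delta$ in $\tau$.
\item $\zeta$ takes values in $[0,1]$, equals $1$ for $4R\le r\le R'/2$, and vanishes for $r\le3R$ and for $r\ge R'$. Its first three derivatives are $\bigO(1)$.
\end{itemize}
Let $\vartheta=\omega-\gamma(\tau)$, $u=|\sin\vartheta|$ and $K(\zz)=k(z_1)k(z_2)$. Define
\begin{align*}
\Phi(\zz)=r\big(\cos\vartheta-\zeta(\tau)w(\vartheta)\big)-\sin\delta\,\Big(z_2K(\zz/R)+z_1\big(1-K(\zz/R')\big)\Big).
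\end{align*}
The term with $\sin\delta$ vanishes for $3R\le r\le R'$. In the two remaining regions,
\begin{align}
\Phi&=z_1\cos\delta+z_2\sin\delta\,\big(1-K(\zz/R)\big)&&(r\le3R),\label{eq:inner}\\
\Phi&=z_2\cos\delta+z_1\sin\delta\,K(\zz/R')&&(r\ge R').\label{eq:outer}
\end{align}
So $\Phi$ is smooth, equals $z_1\cos\delta$ on $[-R,R]^2$, and equals $z_2\cos\delta$ for $r\ge3R'$.

For any function of the form $r\varphi(\tau,\omega)$, in the frame $(\ee_r,\ee_\omega)$,
\begin{align}\label{eq:polar}
\nabla(r\varphi)=\begin{pmatrix}\varphi+\varphi_\tau\\ \varphi_\omega\end{pmatrix},\qquad
r\nabla^2(r\varphi)=\begin{pmatrix}\varphi_\tau+\varphi_{\tau\tau}&\varphi_{\tau\omega}\\ \varphi_{\tau\omega}&\varphi_\tau+\varphi+\varphi_{\omega\omega}\end{pmatrix}.
\end{align}
Let $\nn=(\cos\gamma,\sin\gamma)=\cos\vartheta\,\ee_r-\sin\vartheta\,\ee_\omega$. For $3R\le r\le R'$ we obtain
\begin{align}\label{eq:gradPhi}
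\nabla\Phi=\nn+\beta\,\ee_r-\zeta w'\,\ee_\omega,\qquad
\beta=-(\zeta+\zeta')w+\gamma'(\sin\vartheta+\zeta w')=\bigO(\eta).
\end{align}
We may assume $|\beta|\le1/4$. By \eqref{eq:inner}, \eqref{eq:outer} and \eqref{eq:gradPhi}, $\nrm{\nabla\Phi}=1+\bigO(\eta)$ everywhere. In particular $|\Phi|\le2r$. The second and third derivatives of $\Phi$ are $\bigO(1)$: the only large quantity is $w'''=\bigO(1/\delta)$, and it comes with a factor $r^{-2}\le\delta^2$.

\emph{Step 3: signs.} We show that $\partial_2\Phi\ge0$ when $|z_2|\le1$. For $r\le3R$, \eqref{eq:inner} gives $\partial_2\Phi=\sin\delta\,(1-k(z_1/R))\ge0$. For $r\ge R'$, \eqref{eq:outer} gives $\partial_2\Phi=1+\bigO(\delta)$. In between, $|\sin\omega|\le\delta\le2\sin\gamma$, so $u\le\sin\gamma+|\sin\omega|\le3\sin\gamma$. Then \eqref{eq:wprime} and \eqref{eq:gradPhi} give
\begin{align*}
\partial_2\Phi\ge\sin\gamma-|\beta\sin\omega|-|w'|\ge\big(1-2|\beta|-3\pi/B\big)\sin\gamma>0 .
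\end{align*}
Similarly, suppose $|z_1|\le1$. Then $\partial_1\Phi=1+\bigO(\delta)$ for $r\le3R$, and $\partial_1\Phi=\sin\delta\,k(z_2/R')\ge0$ for $r\ge R'$. In between, the same estimate holds with $\cos\gamma$ and $\cos\omega$ in place of $\sin\gamma$ and $\sin\omega$. So $\partial_1\Phi\ge0$.

\emph{Step 4: curvature on the main annulus $4R\le r\le R'/2$.} Let $\bA$ be admissible, and write $\vv=\bA\nabla\Phi=v_r\ee_r+v_\omega\ee_\omega$, so that $\nrm{\vv}\le4$. We first claim that
\begin{align}\label{eq:transversal}
u\le2|v_\omega|+4\delta .
\end{align}
Put $P_1=-\cos\gamma\sin\omega$ and $P_2=\sin\gamma\cos\omega$, so that $|P_1+P_2|=u$. By \eqref{eq:gradPhi} with $\zeta=1$,
\begin{align*}
v_\omega=(A_{11}P_1+A_{22}P_2)+\beta(A_{22}-A_{11})\sin\omega\cos\omega-w'\ip{\bA\ee_\omega,\ee_\omega}.
\end{align*}
The third term has absolute value at most $2\pi u/B\le u/4$. By admissibility, at least one of the following cases holds.
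\begin{itemize}
\item $A_{11}=A_{22}$. The first term has absolute value at least $u$, and the second vanishes.
\item $z_1z_2\le0$. Then $P_1P_2\ge0$, so the first term has absolute value at least $|P_1|+|P_2|=u$. Also $u\ge(\cos\gamma+\sin\gamma)|\sin\omega\cos\omega|\ge|\sin\omega\cos\omega|$, so the second has absolute value at most $u/4$.
\item $\min\{|z_1|,|z_2|\}\le1$. Then $\min\{|\sin\omega|,|\cos\omega|\}\le\delta$, so one of $|P_1|,|P_2|$ is at most $\delta$. The first term has absolute value at least $u-\delta$, and the second at most $\delta$.
\end{itemize}
In each case $|v_\omega|\ge u/2-2\delta$, which proves \eqref{eq:transversal}.

On this annulus $\Phi=r\varphi$ with $\varphi=p(\vartheta)$ and $p=\cos{}-w$. We have $|p'|\le2u$, $|p''|\le2$ and $p+p''=-h$. Therefore \eqref{eq:polar} gives
\begin{align*}
r\nabla^2\Phi[\vv]&=-h\,v_\omega^2-\gamma'p'\nrm{\vv}^2+\big((\gamma')^2p''-\gamma''p'\big)v_r^2-2\gamma'p''v_rv_\omega\\
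&\le-h\,v_\omega^2+C_0\,\delta\,\big(u+|v_\omega|+\delta\big),
\end{align*}
where $C_0$ is an absolute constant that does not depend on $B$. Fix $B=\max\{30,16C_0\}$.

Suppose $|v_\omega|\ge B^2\delta$. By \eqref{eq:transversal}, both $u+B^2\delta$ and $u+|v_\omega|+\delta$ are at most $4|v_\omega|$. Since $h\ge B\delta/(u+B^2\delta)$, the right side above is at most $\delta|v_\omega|(4C_0-B/4)\le0$. If instead $|v_\omega|<B^2\delta$, then by \eqref{eq:transversal} it is at most $4C_0B^2\delta^2$. In both cases,
\begin{align}\label{eq:second-order}
\nabla^2\Phi[\vv]\le\bigO(\delta^2/r).
\end{align}

\emph{Step 5: curvature elsewhere.} On the annuli $3R\le r\le4R$ and $R'/2\le r\le R'$, the angle $\gamma$ is constant, so $r\cos\vartheta$ is linear. There \eqref{eq:polar} gives $r\nabla^2\Phi=-\zeta h\,\ee_\omega\ee_\omega^\top+\bigO(\eta)$, and the first term is negative semidefinite. Combine this with \eqref{eq:inner} and \eqref{eq:outer}. For $\vv=\bA\nabla\Phi$, we find that $\nabla^2\Phi[\vv]$ is at most $\bigO(\eta/R)$ for $r\le4R$, is at most $\bigO(\eta/R')$ for $R'/2\le r\le3R'$, and is zero for $r\ge3R'$.

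\emph{Step 6: removing the remaining curvature.} For a large absolute constant $C_1$, let
\begin{align*}
m(t)=C_1\left[\frac{\eta}{R}\,k\Big(\frac{t}{8R}\Big)+\Big(\frac{\eta}{R'}+\frac{\delta^2}{\sqrt{t^2+R^2}}\Big)k\Big(\frac{t}{6R'}\Big)\right].
\end{align*}
Since $|\Phi|\le2r$, Step 5 and \eqref{eq:second-order} show that $\nabla^2\Phi[\vv]\le m(\Phi)$ at every point and for every admissible $\bA$. The function $m\ge0$ is smooth and vanishes for $|t|\ge12R'$. Both $m$ and $m'$ are $\bigO(1)$, and
\begin{align*}
\int_\real m=\bigO\big(\eta+\delta^2\log(R'/R)\big)=\bigO(\eta).
\end{align*}
Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\exp(-4\int_0^tm)$, so that $\chi'=e^{\bigO(\eta)}$ and $\chi''=-4m\chi'$. Set $\Psi=\chi\circ\Phi$ and $S=26R'$. As $\ip{\nabla\Phi,\vv}\ge\nrm{\nabla\Phi}^2\ge1/2$,
\begin{align*}
\nabla^2\Psi[\bA\nabla\Psi]=(\chi')^3\Big(\nabla^2\Phi[\vv]-4m(\Phi)\ip{\nabla\Phi,\vv}^2\Big)\le0 .
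\end{align*}
This is (P5). Properties (P1) and (P2) follow from Step 2, and (P4) follows from Step 3. Property (P3) holds with $\psi(t)=\chi(t\cos\delta)$, because $13\cos\delta\ge12$ for small $\delta$.
\end{proof}

We record a consequence of (P1) and (P3):
\begin{align}\label{eq:depth}
|z_2|\le S/2\ \Longrightarrow\ |\Psi(\zz)|\le S,\qquad\text{and always}\qquad|z_2|\le\max\{S/2,\,2|\Psi(\zz)|\}.
\end{align}

\subsection{Proof of Proposition~\ref{prop:chain}}

\begin{proof}
Apply Lemma~\ref{lem:switch} with $\delta=c_0/(n\log n)$. If the absolute constant $c_0$ is small enough, then (P1) gives $|\log\nrm{\nabla\Psi}|\le(\log2)/(4n)$ for all $n\ge2$. Also $\log S=\bigO(n\log n)$. Define $F_j$ on $\real^{2^j}$ by
\begin{align*}
F_0(x)=x,\qquad F_{j+1}(\xx,\xx')=S^{-1}\,\Psi\big(F_j(S\xx),F_j(S\xx')\big).
\end{align*}
Clearly $F_j(\zero)=0$. We prove the following statements by induction for $0\le j\le n$.
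\begin{enumerate}[label=(\alph*)]
\item $|\log\nrm{\nabla F_j}|\le j(\log2)/(4n)$.
\item On each of $\{F_j>1\}$ and $\{F_j<-1\}$, $F_j$ equals an affine function of the last coordinate.
\item $Q[F_j]\le0$.
\item If $1\le i\le2^j$ and $|x_l|<S^{-j}$ for all $l\ge i$, then $|F_j(\xx)|\le1$, and $F_j(\xx)$ is unchanged when the coordinates after the $i$th are set to zero.
\item Near any point $\xx$, $F_j$ is independent of all coordinates $l$ with $|x_l|>3^j(1+|F_j(\xx)|)$.
\end{enumerate}
All five hold for $j=0$. Assume them for some $j<n$, and put
\begin{align*}
\zz=\big(F_j(S\xx),F_j(S\xx')\big),\qquad \bA=\operatorname{diag}\big(\nrm{\nabla F_j(S\xx)}^2,\nrm{\nabla F_j(S\xx')}^2\big).
\end{align*}

(a) This follows from $\nrm{\nabla F_{j+1}}^2=\ip{\nabla\Psi,\bA\nabla\Psi}$.

(b) Suppose $F_{j+1}>1$, that is, $\Psi(\zz)>S$. By \eqref{eq:depth} and (P3), $z_2>S/2>1$. On this set $\Psi$ is a fixed affine function of $z_2$, and $z_2$ is a fixed affine function of the last coordinate. The case $F_{j+1}<-1$ is symmetric.

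(c) The chain rule gives
\begin{align*}
S^{-1}Q[F_{j+1}]=(\partial_1\Psi)^3\,Q[F_j](S\xx)+(\partial_2\Psi)^3\,Q[F_j](S\xx')+\nabla^2\Psi[\bA\nabla\Psi].
\end{align*}
If $|z_1|>1$, the first term vanishes by (b). Otherwise it is nonpositive by (c) and (P4). The second term is treated in the same way. By (a), the diagonal entries of $\sqrt2\,\bA$ lie in $[1,2]$. By (b), they are equal when $z_1,z_2>1$ or $z_1,z_2<-1$. So $\sqrt2\,\bA$ is admissible, and the third term is nonpositive by (P5).

(d) If $i\le2^j$, apply (d) to $S\xx$ with index $i$ and to $S\xx'$ with index $1$. Both before and after the coordinates are set to zero, $\zz$ lies in $[-1,1]^2$, and $z_1$ is unchanged. So the value is unchanged by (P2). If $i>2^j$, apply (d) to $S\xx'$ with index $i-2^j$. Then $\zz$ itself is unchanged. In both cases $|z_2|\le1$, so $|F_{j+1}|\le1$ by \eqref{eq:depth}.

(e) Let $T=1+|F_{j+1}(\xx,\xx')|$. By \eqref{eq:depth}, $|z_2|\le2ST$. By (P3), either $|z_1|\le S/2$ or $\Psi$ is locally independent of $z_1$. So, by (e) for $F_j$, the function $F_{j+1}$ locally depends only on coordinates of absolute value at most $S^{-1}3^j(1+2ST)\le3^{j+1}T$. This completes the induction.

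Let $K_j\ge1$ bound the second and third derivatives of $F_j$. The chain rule, (a) and (P1) allow $K_0=1$ and $K_{j+1}=\bigO(S^2K_j)$. Hence $K_n=\exp(\bigO(n^2\log n))$. Take $F=F_n$ and
\begin{align*}
M=\max\{K_n,\;S^n,\;3^{n+1}\sqrt N\}.
\end{align*}
Then (F1)--(F4) hold. For (F5), let $\bar\xx$ be obtained from $\xx$ by setting to zero the coordinates of absolute value greater than $3^{n+1}$, so that $\nrm{\bar\xx}\le M$. By (e), the entries of $\nabla F(\xx)$ and the rows and columns of $\nabla^2F(\xx)$ belonging to those coordinates vanish. We may therefore replace the vector $\xx$ by $\bar\xx$ in the three products, and (F5) follows from (F1) and (F4).
\end{proof}

\section{Additional Material for Section~\ref{sec:analysis}}\label{apx:main}

\subsection{The Hard Instance}

The chain $F$ is unbounded below, and a random query of very large norm would reveal its last coordinate. A radial cutoff removes both defects, but it must preserve \eqref{eq:dichotomy}. We will use the identity
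\begin{align}\label{eq:reparam}
Q[\chi\circ F]=(\chi')^2\big(\chi'\,Q[F]+\chi''\nrm{\nabla F}^4\big),
\end{align}
valid for smooth $F$ and smooth $\chi:\real\to\real$.

Take $F$, $N$ and $M$ from Proposition~\ref{prop:chain}. Its conclusions persist when $M$ is increased, so we may assume that $M\ge N$ and that $M$ exceeds any given absolute constant. Let $\UU\in\real^{d\times N}$ have orthonormal columns $\uu_1,\dots,\uu_N$. For $1\le i\le N$, call $\xx$ \emph{$i$-blind} if
\begin{align*}
\nrm{\xx}>3\qquad\text{or}\qquad|\ip{\uu_l,\xx}|<M^{-4}\ \text{ for all }l\ge i .
\end{align*}

\begin{lemma}[Hard Instance]\label{lem:instance}
There are an absolute constant $C_2\ge1$ and, for every $\UU$, a function $f_\UU\in\sF_d(C_2,C_2,C_2M^7)$ with the following properties. If $\xx$ is $i$-blind, then $\nrm{\nabla f_\UU(\xx)}>2/5$, and $f_\UU$ agrees near $\xx$ with a function $f^{(i)}$. The function $f^{(i)}$ is a smooth function of $\nrm{\xx}^2,\ip{\uu_1,\xx},\dots,\ip{\uu_i,\xx}$ that does not otherwise depend on $\UU$.
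\end{lemma}

\begin{proof}
\emph{Step 1: a strict margin.} Define $\chi_1$ by $\chi_1(0)=0$, $\chi_1'(0)=1$ and $\chi_1''=-k/8$. Then $3/4\le\chi_1'\le5/4$. Put
\begin{align*}
T(\xx)=F(M^3\UU^\top\xx),\qquad G(\xx)=M^{-3}\chi_1(T(\xx)).
\end{align*}
Then $G(\zero)=0$ and $1/2\le\nrm{\nabla G}\le2$. The second and third derivatives of $G$ are $\bigO(M^7)$. By (F2), $\nabla^2G=0$ where $|T|>2$, and $\nabla^2G\preceq0$ where $1<|T|\le2$. By (F1) and \eqref{eq:reparam}, there is an absolute constant $c_1>0$ with
\begin{align}\label{eq:margin}
Q[G]\le-c_1M^3\qquad\text{where }|T|\le1 .
\end{align}
Where $|T|\le2$, property (F5) at the point $M^3\UU^\top\xx$ gives
\begin{align}\label{eq:euler}
G=\bigO(M^{-3}),\quad\ip{\nabla G,\xx}=\bigO(M^{-2}),\quad\nrm{\nabla^2G\,\xx}=\bigO(M^2),\quad\nabla^2G[\xx]=\bigO(1).
\end{align}

\emph{Step 2: the radial cutoff.} Fix a smooth $q:[0,\infty)\to[0,1]$ with $q=1$ on $[0,2]$ and $q=0$ on $[3,\infty)$. Fix a smooth $b$ with $b=0$ on $[0,1]$, $0\le b'\le1$, and $b'=1$ on $[2,\infty)$. With $r=\nrm{\xx}$, let
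\begin{align*}
V(\xx)=q(r)G(\xx)+b(r),\qquad\Sigma=\{\xx:\ r\le3,\ |T(\xx)|\le2\}.
\end{align*}
Since $|G|\le6$ for $r\le3$, we have $V\ge-6$ and $\nrm{\nabla V}=\bigO(1)$ everywhere. Moreover,
\begin{align*}
\nabla V=q\nabla G+\lambda\xx,\qquad\nabla^2V=q\nabla^2G+\bigO(1),
\end{align*}
where $\lambda=(q'G+b')/r=\bigO(1)$, with $\lambda=0$ for $r\le1$. Outside $\Sigma$ we have $q\nabla^2G=0$, so $\nabla^2V=\bigO(1)$ there.

On $\Sigma$ we have $V\le3$. At every radius $q=1$ or $b'=1$, so \eqref{eq:euler} gives
\begin{align}\label{eq:gradV}
\nrm{\nabla V}^2\ge q^2/4+(b')^2-\bigO(M^{-2})\ge1/5\qquad\text{on }\Sigma .
\end{align}
We claim that $Q[V]\le C_3$ on $\Sigma$, for an absolute constant $C_3\ge1$. It suffices to bound $q\nabla^2G[\nabla V]$ from above. This term is nonpositive where $1<|T|\le2$. Where $|T|\le1$, \eqref{eq:margin} and \eqref{eq:euler} give
\begin{align*}
q\nabla^2G[\nabla V]&=q^3Q[G]+2q^2\lambda\ip{\nabla G,\nabla^2G\,\xx}+q\lambda^2\,\nabla^2G[\xx]\\
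&\le-c_1(Mq)^3+\bigO\big((Mq)^2+1\big).
\end{align*}
The right side is bounded above by an absolute constant for all values of $Mq\ge0$, which proves the claim.

\emph{Step 3: restoring the sign.} Let $\kappa=50C_3$ and $\chi_2(t)=t-e^{\kappa(3-t)}$, and define $f_\UU=\chi_2\circ V$. We have $\chi_2'\ge1$ everywhere, and $\chi_2''\le-(\kappa/2)\chi_2'$ for $t\le3$. By \eqref{eq:reparam} and \eqref{eq:gradV},
\begin{align*}
Q[f_\UU]\le(\chi_2')^3\,(C_3-\kappa/50)=0\qquad\text{on }\Sigma .
\end{align*}
The first three derivatives of $\chi_2$ are $\bigO(1)$ on $[-6,\infty)$. So $\nrm{\nabla^2f_\UU}=\bigO(1)$ outside $\Sigma$, and \eqref{eq:dichotomy} holds with an absolute constant. The third derivative of $f_\UU$ is $\bigO(M^7)$ everywhere. The initial gap is at most $\chi_2(0)-\chi_2(-6)=\bigO(1)$. Thus $f_\UU\in\sF_d(C_2,C_2,C_2M^7)$ for a large enough absolute constant $C_2$.

\emph{Step 4: blind points.} Define $f^{(i)}$ by the same formulas, with $\uu_{i+1},\dots,\uu_N$ replaced by $\zero$. If $r>3$, both functions equal $\chi_2(b(r))$, whose gradient has norm at least $1$. If $r\le3$ and $\xx$ is $i$-blind, then (F3) shows that $f_\UU(\xx)=f^{(i)}(\xx)$ and $|T(\xx)|\le1$. So $\xx\in\Sigma$, and $\nrm{\nabla f_\UU(\xx)}\ge5^{-1/2}>2/5$ by \eqref{eq:gradV}. The set of $i$-blind points is open, so the two functions agree near each such point.
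\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Consider the rescaled function $\xx\mapsto(\Delta/C_2)\,f_\UU\big(\xx\sqrt{L_1/\Delta}\big)$. It belongs to
\begin{align*}
\sF_d\big(\Delta,\;L_1,\;M^7L_1^{3/2}\Delta^{-1/2}\big).
\end{align*}
For a large enough absolute constant $C$, the hypothesis on $\Lambda$ gives $\Lambda\ge M^7$, so this function lies in $\sF_d(\Delta,L_1,L_2)$. The rescaling multiplies gradients by $\sqrt{L_1\Delta}/C_2$, and it preserves each of the three classes of methods. With $c=2/(5C_2)$, it therefore suffices to show that the relevant points have $\nrm{\nabla f_\UU}>2/5$.

(i) Fix any $\UU$. Suppose $k<N$ and $\xx_k\in\operatorname{span}\{\uu_1,\dots,\uu_k\}$, which holds for $k=0$. Then $\xx_k$ is $(k+1)$-blind. By Lemma~\ref{lem:instance}, the gradient at $\xx_k$ has norm greater than $2/5$ and lies in $\operatorname{span}\{\xx_k,\uu_1,\dots,\uu_{k+1}\}$. So $\xx_{k+1}\in\operatorname{span}\{\uu_1,\dots,\uu_{k+1}\}$, and the claim follows by induction.

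For (ii) and (iii), consider a simulated run in which the $i$th query $\tilde\xx_i$ is answered using $f^{(i)}$, for $i=1,\dots,N$. Then $\tilde\xx_i$ depends only on the seed and on $\uu_1,\dots,\uu_{i-1}$. Suppose that $\tilde\xx_i$ is $i$-blind for every $i$. By induction and Lemma~\ref{lem:instance}, the true run on $f_\UU$ then has the same first $N$ queries and answers, and the gradient norm exceeds $2/5$ at each of these queries. It remains to arrange blindness.

(ii) For $i=1,\dots,N$ in turn, choose a unit vector $\uu_i$ orthogonal to $\tilde\xx_1,\dots,\tilde\xx_i$ and to $\uu_1,\dots,\uu_{i-1}$. This is possible since $d\ge2N$. Then $\ip{\uu_l,\tilde\xx_i}=0$ for all $l\ge i$.

(iii) Draw $\UU$ uniformly from the matrices with orthonormal columns, independently of the seed. Condition on the seed and on $\uu_1,\dots,\uu_{i-1}$. This fixes $\tilde\xx_i$. Each $\uu_l$ with $l\ge i$ is then uniform on the unit sphere of a subspace of dimension greater than $d-N$. If $\nrm{\tilde\xx_i}\le3$, the conditional mean of $\ip{\uu_l,\tilde\xx_i}^2$ is at most $9/(d-N)$. By Markov's inequality and a union bound over $i$ and $l$,
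\begin{align*}
\mathbb P\big(\text{some }\tilde\xx_i\text{ is not }i\text{-blind}\big)\le\frac{9N^2M^8}{d-N}.
\end{align*}
This is at most $1/10$ once $d\ge91M^{10}$, which the hypothesis on $d$ ensures when $C$ is large enough. Averaging over $\UU$, we find a fixed $\UU$ for which the probability over the seed is at most $1/10$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:descent} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For $\nu>0$, the function $(\nrm{\bg}^2+\nu)^{1/2}$ has gradient $\HH\bg/(\nrm{\bg}^2+\nu)^{1/2}$, whose norm is at most $L_1$. Letting $\nu\to0$ shows that the scalar function $\nrm{\bg}$ is $L_1$-Lipschitz.

The field $\bg$ is thus $C^1$ with at most linear growth, so the flow $\yy'=-\bg(\yy)$ with $\yy(0)=\xx$ exists for all time. It satisfies $\yy''=\HH(\yy)\bg(\yy)$, and hence $\nrm{\yy''}\le L_1\nrm{\yy'}$. With $a=\nrm{\bg(\xx)}$, Gr\"onwall's inequality gives
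\begin{align*}
ae^{-L_1t}\le\nrm{\yy'(t)}\le ae^{L_1t}\qquad(t\ge0).
\end{align*}
Fix $t$ with $\mu=L_1t\le1/4$. Then
\begin{align*}
f(\yy(t))=f(\xx)-\int_0^t\nrm{\yy'(t')}^2dt'\le f(\xx)-a^2\int_0^t(1-2L_1t')\,dt'=f(\xx)-a^2t(1-\mu).
\end{align*}
By Taylor's formula, $\nrm{\yy(t)-(\xx-t\bg(\xx))}\le at\mu e^\mu/2$. Both of these points lie within distance $ate^\mu$ of $\xx$. So $\nrm{\bg}\le a(1+\mu e^\mu)$ on the segment joining them, and
\begin{align*}
f(\xx-t\bg(\xx))\le f(\yy(t))+a^2t\mu\cdot\frac{e^\mu(1+\mu e^\mu)}{2}.
\end{align*}
The last fraction is less than $1$ for $\mu\le1/4$. Combining the two bounds on $f$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:descent} and $\rho<1/2$, the Armijo condition holds whenever $\alpha s_k\le1/(4L_1)$. Backtracking therefore returns $\alpha_k$ with $\alpha_ks_k\ge\min\{s_k,\theta/(4L_1)\}$. Forward tracking terminates because $f$ is bounded below, and it returns some $\alpha_k\ge1$ that satisfies the Armijo condition.

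If $\ip{\bg,\HH\bg}>\sigma\nrm{\bg}^2$, then $s_k\ge s^{\rm MR}\ge\sigma/L_1^2$, as observed in \cite{srw}. In the other cases $s_k\ge\min\{s^{\rm LPC}_{\min},s^{\rm NC}_{\min}\}$. Thus $\alpha_ks_k\ge t_{\min}$, and every iteration with $\nrm{\bg(\xx_k)}>\eps$ lowers $f$ by more than $\rho\,t_{\min}\eps^2$. The total decrease is at most $\Delta$, which gives the first bound. For GD with step $1/(4L_1)$, Lemma~\ref{lem:descent} gives a decrease of at least $\nrm{\bg}^2/(8L_1)$ per iteration, and the second bound follows in the same way.
\end{proof}

\end{document}
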